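# Subexponential route catalogues for capacity auctions under source indifference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a route-based capacity auction, the admissible routes are fixed before the bids are known. We ask how many routes are needed to come close to an auction that may use all of them. Suppose that sources are open, their prices do not depend on the bidder, and bidders are indifferent between them. We prove that, for every fixed $\varepsilon>0$, every directed network of size $n$ has a catalogue of $2^{n^{o(1)}}$ routes that delivers a fraction $1-\varepsilon$ of any feasible demand to all consumers simultaneously, at no greater cost. If transfer costs vanish and all source prices are equal, the catalogue attains a fraction $1-\varepsilon$ of optimal welfare for every bid profile. With general costs, it may lose in addition $\varepsilon$ times the detour cost of the optimal allocation. Exact efficiency can require $2^{\Omega(n)}$ routes. So can any efficiency above $80\%$, once a single bidder is tied to one source. The upper bound is an existence result, and we do not know whether polynomially many routes suffice.

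## 1 Introduction

### 1.1 Motivation and background

The convex combinatorial auction of Csercsik (2022) sells pipeline capacity along routes that are listed in advance. Csáji and Csercsik (2026) show by example that an incomplete list can waste capacity. They replace the list by an origin–destination (OD) language, in which the auctioneer does the routing, and argue that a fixed list cannot be relied on because a network has exponentially many routes. Separately, they prove that *source indifference* keeps Vickrey–Clarke–Groves (VCG) payments in the core.

Having exponentially many routes does not imply needing them. This raises a question that connects the two parts of their paper: **does source indifference also reduce the number of routes that an auction must list?**

There is a reason to expect so. When the gas is interchangeable, two shipments that meet may exchange their continuations. The difficulty is that the available exchanges depend on the bids, whereas the list must not.

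### 1.2 Contributions

1. **The restricted model (Section 4).** Assume source indifference and fix $\varepsilon>0$. Every directed network of size $n$, with arbitrary nonnegative capacities and costs, has a catalogue of at most
$$\exp\exp\!\big(O_\varepsilon\big((\ln n)^{2/3}(\ln\ln n)^{1/3}\big)\big)=2^{n^{o(1)}}$$
routes that carries a fraction $1-\varepsilon$ of every feasible delivery vector at no greater cost (Theorem 6). The welfare loss is at most $\varepsilon$ times the sum of optimal welfare and detour cost (Corollary 7). For $\varepsilon=0$, exponentially many routes can be necessary (Example 2).

2. **Dedicated sources (Section 5).** If just one bidder is restricted to one source, guaranteeing more than $4/5$ of optimal welfare can require $2^{\Omega(n)}$ routes, even with unit capacities and zero costs (Proposition 8).

The first item is the main result. The lower bounds are elementary and serve to delimit it. Section 2 sets out the model and Section 3 recalls two metric tools. Sections 6 and 7 discuss the scope of the results and open questions.

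### 1.3 Related work

Fixing paths before demand is known, and choosing their rates afterwards, is called *semi-oblivious routing*. Hajiaghayi, Kleinberg and Leighton (2007) proved that, with multiple commodities, polynomially many paths can lose a factor $\Omega(\log n/\log\log n)$ in congestion, even in series-parallel graphs. Our lower bounds use a chain of parallel branches in the same spirit. In undirected graphs, Räcke (2008) achieves a factor $O(\log n)$ obliviously, and Zuzic, Haeupler and Roeyskoe (2023) achieve polylogarithmic factors with sparse path systems.

In directed graphs, oblivious routing can lose a factor $\Omega(\sqrt n)$ even with one source (Hajiaghayi, Kleinberg, Räcke and Leighton, 2007). Ene, Miller, Pachocki and Sidford (2016) obtain a polylogarithmic single-source ratio when the graph is nearly Eulerian. In this terminology, Theorem 6 gives single-source semi-oblivious routing with ratio $1+\varepsilon$ in *every* directed graph. We know of no earlier $2^{n^{o(1)}}$ bound with any constant ratio in this generality.

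The proof borrows several ideas. It uses the random partitions of Bartal (1996) and Calinescu, Karloff and Rabani (2004), conditioning on a few coordinates as in Raghavendra and Tan (2012), a sampling argument in the style of Clarkson (1995), and the shifting technique of Hochbaum and Maass (1985). Testing all potentials on a fixed family of paths has qualitative analogues in analysis on metric spaces (Cheeger, 1999; Pasqualetto, 2020).

## 2 Network model

We use the directed-arc model of Csáji and Csercsik (2026). Each arc $e$ has a capacity $q_e\ge0$ and a unit cost $c_e\ge0$. A super-source $z$ is joined to every source by an uncapacitated arc whose cost is the price at that source. The network has *size* $n$ if this extended graph has at most $n$ nodes and at most $n$ arcs.

A flow $f$ is *feasible* if $0\le f\le q$ and its net inflow $D_v(f)$ is nonnegative at every node $v\ne z$. Its cost is $c(f)=\sum_e c_ef_e$. A *route* is a simple path from $z$ along arcs of positive capacity. After discarding cycles, a feasible flow decomposes into at most $2n$ weighted routes.

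Each bidder consumes at its own node and submits licences, each offering a value per unit up to a stated quantity. It may also cap its total quantity. In the *restricted model*, a bidder may be served from any source and has no source-specific caps. For a set $S$ of bidders, $w(S)$ is the maximum of accepted value minus cost. A *catalogue* $\mathcal C$ is a set of routes chosen without knowledge of the bids, and $w^{\mathcal C}(S)$ is the same maximum when only these routes may be used.

**Definition 1.** A catalogue *$\varepsilon$-serves* a feasible flow $f$ if its routes can be given nonnegative weights that respect the capacities, deliver $(1-\varepsilon)D_v(f)$ to every node $v$, and cost at most $c(f)$.

Let $\delta(v)$ be the cost of a cheapest route to $v$. Nodes without a route may be deleted. The *detour cost* of $f$ is
$$\Delta(f)=c(f)-\sum_v\delta(v)D_v(f)\ge0 .$$
It vanishes if transfer costs are zero and all source prices are equal.

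## 3 Preliminaries: overlap distance and random partitions

For nonzero nonnegative vectors $x,y$, put
$$\operatorname{Jac}(x,y)=\frac{\|x-y\|_1}{\sum_l\max(x_l,y_l)} .$$
This is a metric with values in $[0,1]$ (Marczewski and Steinhaus, 1958).

We also use the following standard fact.

**Random partitions.** *Every pseudometric space on at most $n$ points has, for each $\gamma>0$, a random partition into blocks of diameter at most $\gamma$ that splits any given set $Q$ with probability at most $4(1+\ln n)\operatorname{diam}(Q)/\gamma$.*

To see this, choose a radius uniformly in $[\gamma/4,\gamma/2]$ and order the points at random. Assign each point to the first centre within that radius. The $m$-th closest centre to $Q$ can be the first to reach $Q$, without covering it, only if it precedes the closer centres and the radius lies in an interval of length $\operatorname{diam}(Q)$. This has probability at most $4\operatorname{diam}(Q)/(m\gamma)$. Summing over $m$ gives the bound.

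## 4 The restricted model: subexponential catalogues

### 4.1 Why some loss is necessary

**Example 2 (Exact efficiency needs exponentially many routes).** Take nodes $x_0,\dots,x_m$. For $1\le j\le m$ and $b\in\{0,1\}$, add the arcs
$$x_{j-1}\to u_{jb}\to v_{jb}\to x_j,\qquad r_{jb}\to u_{jb}.$$
Call $u_{jb}\to v_{jb}$ the *hub* $(j,b)$. Feed $x_0$ and each $r_{jb}$ by one arc from a separate source. All these arcs have capacity one, and all costs are zero. The size is $O(m)$.

Given $\sigma\in\{0,1\}^m$, let the bidders at $x_m$, at each $v_{j\sigma_j}$ and at each $r_{j,1-\sigma_j}$ want one unit at value one. All $2m+1$ can be served: the bidder at $x_m$ uses the route $R_\sigma$ through $x_0$ and the hubs $(j,1-\sigma_j)$, and the others are supplied locally.

Every route to one of these bidders, except $R_\sigma$, uses a hub $(j,\sigma_j)$ or the arc feeding some $r_{j,1-\sigma_j}$. These arcs have total capacity $2m$. A catalogue with fewer than $2^m$ routes omits some $R_\sigma$, and so attains at most $2m/(2m+1)$ of optimal welfare on some profile.

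### 4.2 Comparing many price systems

In Sections 4.2 and 4.3, $0<\varepsilon<1/12$ is fixed and $n$ is sufficiently large. Put $L=\ln n$ and $B=\lceil L^5\rceil$. Let $s$ be the least integer with $B^{s^3}\ge n$, and set
$$k=\lceil 9s^2/\varepsilon\rceil,\qquad K=k+s,\qquad H=B^K,\qquad M=B^{s^2},\qquad T=n^6(H+1)^{MK}.$$
Then $s\to\infty$, $K=o(B)$, and
$$H,\ M,\ \ln T\ \le\ \exp\!\big(O_\varepsilon(L^{2/3}(\ln L)^{1/3})\big).\tag{1}$$

The main lemma concerns an abstract set $V$ of *points*. A path is a sequence of distinct points. For a function $g$ on $V$, we write $g(Q)$ for its sum over the *interior* points of a path $Q$.

Given an integer level function $\pi_i$, an *$i$-crossing* of $[a,b]$ is a path that starts at level $a$, ends at level $b$, stays strictly between them in its interior, and changes level by at most one per step. Given tolls $\lambda_i$, let $\lambda_i^{(a,b)}(v)=\lambda_i(v)$ if $a<\pi_i(v)<b$, and zero otherwise.

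**Lemma 3 (Comparison lemma).** *Let $|V|\le n$, with capacities $q(v)\in[0,n]$ and costs $\kappa(v)\ge0$. For each $i\in[T]$, let $\pi_i:V\to\{0,\dots,H\}$, let $\lambda_i:V\to\mathbb R_{\ge0}$, and let $f_i$ be a finite family of paths with nonnegative weights $f_i(P)$. Assume the following.*

*(i) Every path of $f_i$ is an $i$-crossing of $[0,H]$. The total weight $|f_i|$ is at least one, and the weight through any point $v$ is at most $q(v)$.*

*(ii) Let $Q$ be a subpath of a path of $f_{i'}$, let $i\ne i'$, and let $0\le a<b\le H$ be integers. If $\pi_i\le a$ at the first point of $Q$ and $\pi_i\ge b$ at the last, then*
$$b-a\le\lambda_i^{(a,b)}(Q)+\kappa(Q)+4 .$$

*Put*
$$\Gamma=H\sum_i|f_i|,\qquad \tau=\sum_{i,v}q(v)\lambda_i(v),\qquad \chi=\sum_{i,P}f_i(P)\kappa(P).$$
*Then $\tau+\chi\ge(1-6\varepsilon)\Gamma$.*

**Remark 4 (Intuition).** Think of $\pi_i$ as nodal prices in market $i$. Condition (ii) says that shipments from the *other* markets are unprofitable at these prices. The conclusion is that, on average, a market's own shipments are nearly unprofitable too.

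We look for regions in which groups of markets have almost the same prices. There, the average flow of a group is feasible and can be tested against each member's tolls. To form the groups, we record prices at a few points of each region. This predicts a price poorly only if the region is about to shrink sharply or the price is rare within its group. Neither can happen at many scales.

*Proof of Lemma 3.* We may assume $\tau+\chi\le\Gamma$. Put
$$\theta=n^{-3},\qquad \gamma=B^{4-s},\qquad H_j=B^{K-j}.$$
Define $\psi(x)=e^{-1/(Bx)}$ on $(0,1]$, with $\psi=0$ for $x\le0$ and $\psi=\psi(1)$ for $x\ge1$. We need three properties:
$$\psi'\le B^2(\psi+\theta)\quad\text{on }(0,1),\tag{2}$$
$$\psi(x)\ge\tfrac12\quad\text{for }x\ge2/B,\tag{3}$$
$$\psi(x)-\psi(x-1/B)\ge\frac1{16B^2}\quad\text{for }1/B\le x\le1 .\tag{4}$$
For (2), note that $\psi'=B\psi\ln^2(1/\psi)\le9BL^2\max(\psi,\theta)$. Property (3) is immediate, and (4) follows from $\psi'\ge e^{-2}/B$ on $[1/(2B),1)$.

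**Pieces.** Suppose $P$ crosses an interval containing $[a,b]$. Let $P[a,b]$ be the subpath that ends at the first point of level $b$ and starts at the last earlier point of level $a$. It crosses $[a,b]$.

A *slab* of depth $j$ is an interval $[a,a+H_j)\subseteq[0,H)$ with $a$ a multiple of $H_j$. The *pieces* of depth zero are the paths of the families $f_i$. Each has an *owner* $i$ and a weight $f(P)$, both inherited by its descendants. Levels along a piece are those of its owner.

A piece $P$ of depth $j<K$ crosses $[a,a+H_j]$ for some slab. Its *trunk* is
$$P^\circ=P[a+2H_{j+1},\ a+H_j-2H_{j+1}].$$
Its children are the paths $P^\circ[a',a'+H_{j+1}]$, one for each of the $B-4$ slabs of depth $j+1$ in this range. They occur in order along $P^\circ$ and overlap only at endpoints.

The *mass* of a piece of depth $j$ is $f(P)H_j$. At each depth,
$$\sum_Pf(P)H_j\le\Gamma,\qquad \sum_Pf(P)\kappa(P)\le\chi .\tag{5}$$
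The pieces with a given owner and slab put weight at most $q(v)$ on any point $v$.

**Cells.** We build a tree of *cells* $\nu=(I,C,J)$, where $I$ is a slab, $C\subseteq V$ and $J\subseteq[T]$. The root is $([0,H),V,[T])$. The cells of each depth will partition $\{0,\dots,H-1\}\times V\times[T]$.

For a cell with slab $I=[a,a+H_j)$, define vectors $p(v)$ and $\bar p(v)$ by
$$p_i(v)=\psi\Big(\frac{\pi_i(v)-a}{H_j}\Big),\qquad \bar p_i(v)=\psi\Big(\frac{a+H_j-\pi_i(v)}{H_j}\Big)\qquad(i\in J).$$
Give each vector one extra coordinate, equal to $\theta|J|+1/\theta$. Define the pseudometric
$$d_\nu(u,v)=\operatorname{Jac}(p(u),p(v))+\operatorname{Jac}(\bar p(u),\bar p(v)).$$

A point $v\in C$ is *heavy* if at least $|C|/M$ points of $C$ lie within distance $\gamma$ of it. Otherwise it is *light*. Choose a maximal set $Z_\nu$ of heavy points at pairwise distances greater than $2\gamma$. Their balls of radius $\gamma$ are disjoint, so $|Z_\nu|\le M$. Every heavy point is within $2\gamma$ of $Z_\nu$.

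Split $J$ into *classes* according to the values of $\pi_i$ on $Z_\nu$. There are at most $(H+1)^M$ classes. For cells of depth at most $k$, we will also choose a partition $\Pi_\nu$ of $C$ into blocks of $d_\nu$-diameter at most $\gamma$.

For $j<K$, the children of $\nu$ are all triples $(I',C',J')$ formed as follows:

- $I'\subset I$ is a slab of depth $j+1$.
- $J'$ is a class of $\nu$.
- $C'$ is a nonempty intersection of $C$ with a block of $\Pi_{\nu'}$, where $\nu'$ is the ancestor of depth $j+1-s$. If $j+1<s$, we take $C'=C$.

Thus each partition takes effect $s$ levels after it is chosen.

Every piece of depth zero is *live* in the root. A child of a piece live in $\nu$ is live if all its points lie in one set $C'$. It is then live in the child cell that has this set, its slab and its owner's class.

For a cell $\nu$, abbreviate $\lambda_i^{(a,a+H_j)}$ to $\lambda_i^I$ and put $t_\nu=\sum_{i\in J}\lambda_i^I$. A triple $(\pi_i(v),v,i)$ lies in at most one cell of each depth. Hence, at each depth,
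$$\sum_\nu\sum_{v\in C}q(v)t_\nu(v)\le\tau .\tag{6}$$

**Most pieces stay live.** We choose the partitions in order of depth. Fix a cell $\nu$ of depth $j\le k$, and write $S(v)=\|p(v)\|_1$. The extra coordinate gives $S\ge1/\theta$ and $\ln(S(u)/S(v))\le4L$ for all $u,v$.

Let $P$ be live in $\nu$ and let $Q$ be a subpath of $P^\circ$. Put $S^*=\max_{v\in Q}S(v)$ and
$$\rho(Q)=\theta+\frac{B^2}{H_j}\Big(4+\kappa(Q)+2\,(t_\nu/S)(Q)\Big).$$
Suppose $x$ precedes $y$ on $Q$. For each $i\in J$ other than the owner, apply (ii) to the levels of $x$ and $y$, truncated to $[a,a+H_j]$. Together with (2), this gives
$$p_i(y)-p_i(x)\le\frac{B^2}{H_j}\big(\lambda_i^I(Q)+\kappa(Q)+4\big)\big(p_i(y)+\theta\big).$$
The owner's coordinate rises by at most $1\le\theta S^*$. Since $p_i+\theta\le2$ and $\sum_{i\in J}(p_i(y)+\theta)\le S(y)$, summing gives
$$\|(p(y)-p(x))_+\|_1\le\rho(Q)S^* .\tag{7}$$

Let $u,u'$ be the first and last points of $Q$, and write $\rho=\rho(Q)$. We claim that, for every $v\in Q$,
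$$\ln\frac{S(u')}{S(u)}\le8L\rho,\qquad \operatorname{Jac}(p(u),p(v))\le6\rho+\Big(\ln\frac{S(u)}{S(u')}\Big)_+ .\tag{8}$$
Both bounds are trivial if $\rho>1/2$. Otherwise (7) gives $S(u)\ge(1-\rho)S^*$, which proves the first. It also gives $S(v)\ge S(u')-\rho S^*$, so
$$\|p(v)-p(u)\|_1=2\|(p(v)-p(u))_+\|_1+S(u)-S(v)\le3\rho S^*+S(u)-S(u').$$
The denominator of $\operatorname{Jac}$ is at least $S(u)\ge S^*/2$, which proves the second.

Cut $P^\circ$ into at most $B^s$ consecutive subpaths $Q$, each containing one descendant of $P$ of depth $j+s$. Across these subpaths, the total fall of $\ln S$ exceeds its total rise by at most $4L$. By (8), their diameters in the first term of $d_\nu$ therefore sum to $O(L)\big(1+\sum_Q\rho(Q)\big)$. Since $H_j\ge B^s$ and $\theta B^s\le1$, this is at most
$$O(LB^2)\Big(1+\frac{\kappa(P)+(t_\nu/S)(P^\circ)}{H_j}\Big).\tag{9}$$

If a trunk owned by $i$ passes through $v$, then $p_i(v)\ge1/2$ by (3). So the trunks of the pieces live in $\nu$ put weight at most $2q(v)S(v)$ on $v$. Multiply (9) by $f(P)H_j$ and sum over all live pieces of depth $j$. By (5) and (6), the result is
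$$O(LB^2)(\Gamma+\chi+\tau)=O(LB^2)\Gamma .$$
The same bound holds for the second term of $d_\nu$, on reading paths backwards and using $\bar p$.

Now draw each $\Pi_\nu$ as in Section 3. The expected mass of the descendants of depth $j+s$ that these partitions split is at most
$$B^{-s}\cdot O(L/\gamma)\cdot O(LB^2)\Gamma\le\Gamma/B .$$
Fix partitions meeting this bound. Passing to trunks loses at most $4\Gamma/B$ per depth, so the live pieces of depth $K$ have mass at least
$$(1-5K/B)\Gamma\ge(1-\varepsilon)\Gamma .\tag{10}$$

**Prices are predictable at some depth.** Consider a triple $(h,v,i)$ and a depth $j<k$. Let $\nu$ be its cell at that depth, and let $J'$ be the class of $i$ in $\nu$. The triple has a *low miss* at depth $j$ if all of the following hold:

- $v$ is heavy in $\nu$;
- $h$ is at least $2H_{j+1}$ from both ends of the slab;
- more than $\varepsilon|J'|-1$ indices $i'\in J'$ satisfy $\pi_{i'}(v)<h-2H_{j+1}$.

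A *high miss* is defined in the same way, with $\pi_{i'}(v)>h+2H_{j+1}$. The triple is *good* at depth $j$ if $v$ is heavy in $\nu$ and neither miss occurs.

If $v$ is light at depth $j$, its point set at depth $j+s$ has fewer than $|C|/M$ elements, because it lies in a block of $\Pi_\nu$. As $M^s\ge n$, this happens fewer than $s$ times in each residue class modulo $s$. So $v$ is light at fewer than $s^2$ depths.

To count low misses, fix $(h,v)$ and put
$$U_j=\{i:\pi_i(v)\ge h-H_j\}.$$
These sets decrease with $j$. The cells containing $(h,v)$ induce nested partitions of $[T]$, each with at most $(H+1)^{MK}=\theta^2T$ parts. In such a cell of depth $j$,
$$S(v)\le|J\cap U_j|+\theta|J|+1/\theta .\tag{11}$$

Suppose $v$ is heavy in this cell, and choose $y\in Z_\nu$ within $2\gamma$ of it. The definition of $\operatorname{Jac}$ gives $\|p(v)-p(y)\|_1\le4\gamma S(v)$.

Let $J'$ be a class with a low miss. We can form at least $\varepsilon|J'\cap U_{j+1}|-1$ disjoint pairs in $J'$, each with one index in $U_{j+1}$ and one index whose level at $v$ is below $h-2H_{j+1}$. By (4), the two values $p_i(v)$ in a pair differ by at least $1/(16B^2)$. But $p_i(y)$ is constant on $J'$. Hence
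$$\sum_{i\in J'}|p_i(v)-p_i(y)|\ge\frac{\varepsilon|J'\cap U_{j+1}|-1}{16B^2}.$$
Sum over the classes of $\nu$ that have a low miss, and use $64B^2\gamma/\varepsilon\le B^{7-s}$:
$$\sum_{J'}|J'\cap U_{j+1}|\le B^{7-s}S(v)+\frac{\#\{\text{classes of }\nu\}}{\varepsilon}.\tag{12}$$

Put $r=4s^2$ and fix depths $j_1<\dots<j_r$. Let $x_m$ count the indices $i\in U_{j_m+1}$ for which $(h,v,i)$ has low misses at $j_1,\dots,j_m$, with $x_0=T$. Whether the first $m-1$ misses occur depends only on the cell at depth $j_m$. Summing (11) and (12) over the cells where they do occur gives
$$x_m\le B^{7-s}(x_{m-1}+2\theta T)+\theta^2T/\varepsilon\le B^{7-s}x_{m-1}+\theta T .$$
For $s\ge28$ we have $B^{(7-s)r}\le B^{-3s^3}\le\theta$, and so $x_r\le3\theta T$.

There are at most $k^r\le B^{4s^2}=n^{o(1)}$ choices of the depths. An index with $\pi_i(v)=h$ belongs to every $U_j$. Therefore at most $n^{-3+o(1)}T$ such indices have $r$ or more low misses. The same argument with $\bar p$ bounds high misses.

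Call a live piece of depth $K$ a *token*. A token crosses some $[h,h+1]$. Label it $(h,v,i)$, where $v$ is its first point and $i$ its owner. At each depth $j<K$, this label lies in the cell where the token's ancestor is live, and $h$ is at least $2H_{j+1}$ from both ends of that slab.

Tokens with a given label have mass at most $q(v)\le n$. Summing over $(h,v)$, the tokens with at least $r$ misses of either one type have mass at most
$$n^{-1+o(1)}HT\le\varepsilon\Gamma .$$
Every other token fails to be good at fewer than $s^2+2r=9s^2\le\varepsilon k$ depths. By (10) and averaging, there is a depth $j<k$ at which the good tokens have mass at least $(1-3\varepsilon)\Gamma$. Fix this depth.

**Charging the tolls.** Let $P$ be live in a cell $\nu$ of depth $j$, with its owner in the class $J'$. Let $g(P)$ be the number of good tokens descended from $P$. We claim that
$$\frac1{|J'|}\sum_{i\in J'}\lambda_i^I(P)\ge(1-2\varepsilon)g(P)-\kappa(P)-9H_{j+1}.\tag{13}$$
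This is trivial if $g(P)\le9H_{j+1}$. Otherwise, let the first and last good tokens start at points $v,v'$, with levels $h,h'$. Then $h'-h\ge g(P)-1$. Neither token has a miss, so at least $(1-2\varepsilon)|J'|$ indices $i\in J'$ other than the owner satisfy
$$\pi_i(v)\le h+2H_{j+1},\qquad \pi_i(v')\ge h'-2H_{j+1}.$$
For each of them, (ii) gives $\lambda_i^I(P)\ge g(P)-\kappa(P)-9H_{j+1}$. This proves (13).

The pieces live in $\nu$ with owners in $J'$ put weight at most $|J'|q(v)$ on each $v\in C$. So the left sides of (13), weighted by $f(P)$, sum over these pieces to at most $\sum_{i\in J'}\sum_{v\in C}q(v)\lambda_i^I(v)$. Summing over classes and cells, and using (5) and (6), we obtain
$$\tau\ge(1-2\varepsilon)(1-3\varepsilon)\Gamma-\chi-9\Gamma/B\ge(1-6\varepsilon)\Gamma-\chi .\qquad\blacksquare$$

### 4.3 Catalogues for integer capacities

**Proposition 5.** *Every network of size $n$ with integer capacities at most $n$ has a catalogue of $\exp\exp\big(O_\varepsilon((\ln n)^{2/3}(\ln\ln n)^{1/3})\big)$ routes that $9\varepsilon$-serves every feasible flow.*

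*Proof.* Take $H$ and $T$ from Section 4.2, with $n^5$ in place of $n$. Put
$$\alpha_0=n^{-3},\qquad \eta=\frac{\varepsilon}{9H},\qquad \Lambda=\Big\lceil\frac2\eta\ln\frac2{\alpha_0}\Big\rceil,\qquad W=\Big\lceil\frac H{\varepsilon\alpha_0}\Big\rceil .$$
Below, "serves" means "$9\varepsilon$-serves".

The feasible flows form an integral polytope defined by at most $3n$ inequalities, so it has at most $2^{3n}$ extreme points. The flows served by a catalogue form a convex set. It therefore suffices to serve the extreme flows. Fix for each of them a decomposition into at most $2n$ routes.

Let $X$ be a collection of extreme flows. A *segment* is a single arc of positive capacity, or a subpath of a route in the decomposition of a member of $X$. Let $\mathcal C(X)$ consist of the routes obtained by erasing loops from walks that start at $z$ and consist of at most $\Lambda$ segments.

**Prices for an unserved flow.** Suppose $\mathcal C(X)$ does not serve an extreme flow $f$, with deliveries $D$. By Farkas' lemma there are nonnegative $y_v,\lambda_e,\mu$ with two properties. First, every catalogue route to $v$ has length at least $y_v$ for the arc lengths $\ell=\lambda+\mu c$. Second,
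$$\sum_eq_e\lambda_e+\mu c(f)<(1-9\varepsilon)\sum_vD_vy_v .\tag{14}$$
Set $y_v=0$ where $D_v=0$, and scale so that $\max_vy_v=1$. By integrality, $\sum_vD_vy_v\ge1$.

Assign to a walk from $z$ with segments $Q_1,\dots,Q_m$ the value $x_m$, where
$$x_0=0,\qquad x_l=(1+\eta)x_{l-1}+\sum_{e\in Q_l}\ell_e+\eta\alpha_0 .$$
Let $\varphi(v)$ be the infimum of these values over walks to $v$, truncated at one. If $m\le\Lambda$, then $x_m\ge y_v$. If $m>\Lambda$, then $x_m\ge\alpha_0((1+\eta)^m-1)\ge1$. Hence $\varphi(v)\ge y_v$. Moreover $\varphi(z)=0$, and every segment $Q$ from $u$ to $v$ satisfies
$$\varphi(v)-\varphi(u)\le\sum_{e\in Q}\ell_e+\eta(\varphi(u)+\alpha_0).\tag{15}$$

**Selecting a price range.** Replace each arc $e=(u,v)$ by points $(e,1),\dots,(e,W)$. Give $(e,l)$ capacity $q_e$, toll $\lambda_e/W$, cost $\mu c_e/W$ and potential
$$\varphi(u)+\tfrac lW\big(\varphi(v)-\varphi(u)\big).$$
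The resulting point set $V$ does not depend on $f$ or $X$, and $|V|\le nW\le n^5$. Routes become paths of points.

Consider the ranges $[\alpha,(1+\varepsilon)\alpha]$ with $\alpha=\alpha_0(1+\varepsilon)^m$, $m\ge0$. For each range, put $\omega=\varepsilon\alpha/H$ and define the level of a point as $\lfloor(\varphi-\alpha)/\omega\rfloor$, truncated to $[0,H]$.

Since $1/W\le\omega\le\alpha$, every route starts at level zero and changes level by at most one per step. So each route of $f$ to a node with $\varphi(v)\ge(1+\varepsilon)\alpha$ contains a crossing of $[0,H]$. Choose one from each such route, and call the resulting weighted family $f^\alpha$. Its total weight is a sum of deliveries, hence an integer. As $\sum_vD_v\le n^2$,
$$\sum_\alpha\varepsilon\alpha|f^\alpha|\ge\sum_vD_v\Big(\frac{\varphi(v)}{1+\varepsilon}-\alpha_0\Big)\ge(1-2\varepsilon)\sum_vD_vy_v .\tag{16}$$

A point has level strictly between $0$ and $H$ for at most one range. Charge to each range the capacity-weighted tolls of its points of this kind, and the weighted interior costs of $f^\alpha$. These charges sum to at most the left side of (14). By (14) and (16), some range is charged less than $(1-7\varepsilon)\varepsilon\alpha|f^\alpha|$. In particular, $|f^\alpha|\ge1$.

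Keep this range and its level function $\pi$. Divide tolls and costs by $\omega$, and set the tolls at levels $0$ and $H$ to zero. Round each point cost up to a multiple of $1/|V|$ and truncate it at $H$. Call the resulting tolls and costs $\hat\lambda$ and $\kappa$. Rounding adds at most one per path, so
$$\sum_{v\in V}q(v)\hat\lambda(v)+\sum_Pf^\alpha(P)\kappa(P)<(1-6\varepsilon)H|f^\alpha| .\tag{17}$$
Each coordinate of $\kappa$ is a nondecreasing function of the single number $\mu/\omega$. There are therefore at most $H|V|^2+1$ possible vectors $\kappa$.

**Checking condition (ii).** Let $Q$ be a subpath of a route of a member of $X$, running from level at most $a$ to level at least $b$. We may assume $b-a>4$. Then $Q$ contains a crossing of $[a,b]$. The interior $Q'$ of this crossing runs from level $a+1$ to level $b-1$, and all its potentials are below $2\alpha$.

The path $Q'$ has at most three parts: a portion of an arc, a segment, and another portion of an arc. Apply (15) to the segment, and proportionally to the two arcs. On any part where the potential rises, the tail potential in (15) is below $2\alpha$. So the error per part is at most $3\eta\alpha$, and the total error is at most $9\eta\alpha=\omega$.

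After division by $\omega$, this error contributes one, rounding the levels contributes one, and the two ends of the crossing contribute two. Thus
$$b-a\le\hat\lambda^{(a,b)}(Q)+\kappa(Q)+4 .$$
Truncating costs at $H$ does not affect this inequality, since $b-a\le H$.

**Choosing the catalogue.** Put $T'=T(H|V|^2+1)$. In any list of extreme flows, repetitions allowed, fewer than $T'$ entries are unserved by the catalogue of the *other* entries. Otherwise, apply the construction above to each unserved entry, with $X$ the other entries. Some $T$ of them have the same $\kappa$. These satisfy (i) and (ii), and summing (17) over them contradicts Lemma 3.

Now sample $2T'$ flows independently and uniformly from the extreme flows not yet served. By symmetry, the last is served by the catalogue of the others with probability at least $1/2$. Hence some $2T'$ flows generate a catalogue that serves at least half of those remaining.

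After $3n+1$ repetitions, we have a collection $X$ of $O(nT')$ flows such that $\mathcal C(X)$ serves every extreme flow. It has $O(n^4T')$ segments, so
$$\ln|\mathcal C(X)|=O\big(\Lambda\ln(nT')\big).$$
The required bound follows from (1). $\blacksquare$

### 4.4 Arbitrary capacities and welfare

**Theorem 6 (Subexponential catalogues).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Every network of size $n\ge3$, with arbitrary nonnegative capacities and costs, has a catalogue of at most*
$$\exp\exp\!\big(C_\varepsilon(\ln n)^{2/3}(\ln\ln n)^{1/3}\big)$$
*routes that $\varepsilon$-serves every feasible flow.*

*Proof.* We construct a catalogue with loss $12\varepsilon$, for $\varepsilon<1/12$; rescaling $\varepsilon$ then gives the theorem. Bounded $n$ is absorbed into $C_\varepsilon$. Put $m=\lceil1/\varepsilon\rceil$ and $R=4nm$.

For each integer power $A$ of $R$, let $G_A$ retain the arcs with $q_e\ge A$. Cap their capacities at $2nAR^{m-1}$ and round up to multiples of $A/m$. In units of $A/m$, these capacities are integers of size $n^{O_\varepsilon(1)}$. Proposition 5 applies with this larger size parameter, which changes only the constant in its bound.

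Up to scaling, there are only $O_\varepsilon(n)$ networks $G_A$. Indeed, each capacity lies in $[A,2nAR^{m-1}]$ for at most $m+1$ values of $A$. For every other $A$, the network is one of at most $n+1$ threshold subgraphs with uniform capacities. Let $\mathcal C$ be the union of the catalogues of these networks.

Decompose a feasible flow into at most $2n$ routes. Put a route in band $b$ if its weight lies in $[R^b,R^{b+1})$. Discard the bands in one residue class modulo $m$. The remaining routes form groups with weights in intervals $[A,AR^{m-1})$, and each group is feasible in its network $G_A$. Serve each group by Proposition 5.

Consider an arc $e$, and let $A\le q_e$ belong to the largest-scale group whose network contains $e$. That group loads $e$ by at most $(1+\varepsilon)q_e$. All smaller-scale groups together deliver at most $2nA/R\le\varepsilon q_e$. So the total load is at most $(1+2\varepsilon)q_e$.

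Average over the $m$ residue classes and divide by $1+2\varepsilon$. The result respects the capacities and costs no more than the original flow. It delivers to every node the fraction
$$\frac{(1-9\varepsilon)(1-1/m)}{1+2\varepsilon}\ge1-12\varepsilon$$
of its original quantity, and any excess can be removed by scaling down. $\blacksquare$

**Corollary 7 (Welfare).** *In the restricted model, every network has a catalogue of the size in Theorem 6 such that, for every bid profile, every set $S$ of bidders and every flow $f$ attaining $w(S)$,*
$$w^{\mathcal C}(S)\ge(1-\varepsilon)w(S)-\varepsilon\Delta(f).$$
*In particular, $w^{\mathcal C}(S)\ge(1-\varepsilon)w(S)$ if transfer costs vanish and all source prices are equal.*

*Proof.* On arcs $e=(u,v)$ of positive capacity, the reduced costs $c_e+\delta(u)-\delta(v)$ are nonnegative. The reduced cost of a flow is its detour cost. Apply Theorem 6 to these costs, and multiply every accepted licence quantity by $1-\varepsilon$.

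Accepted value minus cheapest-route cost was $w(S)+\Delta(f)$, and is now multiplied by $1-\varepsilon$. The detour cost does not increase. Welfare is therefore at least $(1-\varepsilon)(w(S)+\Delta(f))-\Delta(f)$. $\blacksquare$

## 5 Consequences beyond source indifference

The subexponential bound fails as soon as one bidder has restricted source access.

**Proposition 8 (One bidder tied to one source).** *For every $m$ there is a network of size $O(m)$, with unit transport capacities and zero costs, with the following property. One bidder may use only one source, while all others may use every source. Every catalogue with fewer than $e^{m/8}$ routes attains at most $4/5$ of optimal welfare on some bid profile.*

*Proof.* Take the network of Example 2, and restrict the bidder at $x_m$ to the source feeding $x_0$. Each of its routes selects one hub in each of the $m$ positions.

Choose $\sigma\in\{0,1\}^m$ uniformly. By Hoeffding's inequality, a given route uses at most $m/4$ of the hubs $(j,\sigma_j)$ with probability at most $e^{-m/8}$. Hence, for some $\sigma$, every listed route of this bidder uses more than $m/4$ of them.

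Let this bidder want one unit at value $m$, and let the bidder at each $v_{j\sigma_j}$ want one unit at value $4$. All can be served, using $R_\sigma$ and the local sources. So optimal welfare is $5m$.

Put a toll of $4$ on each hub $(j,\sigma_j)$. Every listed route available to an active bidder then has toll at least that bidder's value. By weak duality, the catalogue attains welfare at most $4m$. $\blacksquare$

## 6 Discussion

Source indifference enters the upper bound through the potential $\varphi$. One potential describes the prices of all bidders in a market, so each point belongs to a single price range and its toll is charged once. With dedicated sources, bidders have different potentials but share the tolls. Proposition 8 shows that this changes the answer, and not only the proof.

The catalogue does not depend on the bids. VCG applied to the allocations it permits is therefore truthful in dominant strategies and has the welfare guarantee of Corollary 7. We do not claim that this outcome lies in the core, since restricting the routes changes the coalition values.

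Corollary 7 also holds when opposite flows are netted. In the restricted model the two capacity conventions have the same optimum (Csáji and Csercsik, 2026), and our allocations are feasible under both.

The catalogue is too large for practical use, and the proof gives no efficient way to find it. The OD formulation remains the better way to clear such a market. Our results concern what route lists can express, however they are chosen.

## 7 Conclusion and future work

Source indifference, which guarantees the core stability of VCG, also reduces the number of routes that an auction needs. With zero costs and any fixed welfare loss below $20\%$, the worst-case number of routes is $2^{n^{o(1)}}$ under source indifference, and at least $2^{\Omega(n)}$ once a single bidder is tied to one source.

### 7.1 Future work

The main open question is whether polynomially many routes suffice for each fixed $\varepsilon$ in the restricted model. Example 2 shows that their number must grow as $2^{\Omega(\min\{n,1/\varepsilon\})}$, but we have no superpolynomial lower bound for fixed $\varepsilon$. A second question is whether the detour term in Corollary 7 can be removed while keeping the catalogue subexponential.
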